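\documentclass{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Simple 2-Approximation Algorithm for the Metric Hamiltonian $p$-Median Problem with $p \leq \lceil n/5 \rceil$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section*{Abstract}
In the Hamiltonian $p$-median problem, the $n$ vertices of a weighted graph must be partitioned into $p$ cycles, each with at least three vertices, as cheaply as possible. For complete graphs with metric weights, Soares and Pereira obtained ratio 3 in $O(n^6)$ time when $p \leq \lceil \frac{n-2\lceil n/5 \rceil}{3} \rceil$. We give a short proof of a stronger statement for the same graphs: ratio 2 can be reached in $O(n^2)$ time whenever $p \leq \lceil n/5 \rceil$, a range that contains theirs. The algorithm prunes a minimum spanning tree and cuts depth-first listings of the remaining trees. Neither the algorithm nor its analysis needs matchings or minimum weight 2-factors.

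\noindent {\bf Keywords:} Hamiltonian $p$-median problem, approximation algorithms, minimum spanning tree

\section{Introduction}

Let $G=(V,E)$ be a complete graph on $n \geq 3$ vertices, with nonnegative edge weights $c_e$ that satisfy the triangle inequality. These assumptions hold throughout the paper. For a positive integer $p \leq n/3$, a solution of the Hamiltonian $p$-median problem (H$p$MP) is a set of $p$ vertex-disjoint cycles that cover $V$, each with at least three vertices. The goal is to minimize their total weight. The problem goes back to Branco and Coelho \cite{BraCoe90}. It is NP-hard, since for $p=1$ it is the metric traveling salesman problem (TSP).

Barrett, Bendayan, Li and Reed \cite{BBLR21} gave an approximation algorithm with ratio 4 for $p \leq n/5$ and ratio 51 for larger $p$. Soares and Pereira \cite{SoaPer22} proved that ratio 3 can be reached in $O(n^6)$ time for $p \leq \lceil \frac{n-2\lceil n/5 \rceil}{3} \rceil$. They compute a minimum weight 2-factor by weighted matching in an auxiliary graph. If it has too many cycles, they join them with edges of a minimum spanning tree. If it has too few, they split them, and an extremal lemma proved by enumerating cases shows that enough splits are available.

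In this paper, we show that the spanning tree alone is enough. It yields ratio 2 in $O(n^2)$ time for all $p \leq \lceil n/5 \rceil$. Since $n \leq 5\lceil n/5 \rceil$, we have
\begin{equation}\label{eq:range}
\left\lceil \frac{n-2\lceil n/5 \rceil}{3} \right\rceil \leq \left\lceil \frac{n}{5} \right\rceil,
\end{equation}
so the result of \cite{SoaPer22} follows over its whole range. The proof consists of two inequalities about a single forest and relies only on textbook facts about trees. The 2-factor, the matching algorithm, the joining step and the extremal lemma all disappear.

Several ingredients come from earlier work. Imieli\'nska, Kalantari and Khachiyan \cite{IKK93} used minimum spanning tree edges to build cheap forests with no small trees. Goemans and Williamson \cite{GoeWil94} generalized their method, and the count in our Lemma \ref{lem} is in the spirit of that analysis. Our pruning rule is the heaviest-edge-first rule of Laszlo and Mukherjee \cite{LasMuk05}, stopped at $p$ trees. In these works the number of components is not prescribed. Walking twice along a tree and taking shortcuts is the classical TSP heuristic \cite{Vaz01}. Khachay and Neznakhina \cite{KhaNez16} applied it to covers by a prescribed number of cycles, without the requirement of three vertices per cycle. Our contribution is to show that the stopped forest is a lower bound for the H$p$MP, and that any missing cycles can be obtained within the same doubling of its edges.

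Section \ref{sec:alg} contains the algorithm and its analysis. It ends with a separate short proof of the guarantee for the particular algorithm of \cite{SoaPer22}. Section \ref{sec:conc} concludes the paper.

\section{The Approximation Algorithm}\label{sec:alg}

We write $c(S)$ for the total edge weight of a subgraph $S$, and $H^*$ for an optimal H$p$MP solution. The \emph{branches} of a rooted tree are the components left when the root is removed. Three standard facts will be used.
\begin{itemize}
\item If $T$ is a minimum spanning tree, no edge on the path of $T$ from $u$ to $v$ weighs more than the edge $\{u,v\}$.
\item Every tree has a \emph{centroid}, that is, a root for which each branch has at most half of the vertices.
\item If a closed walk passes through $k \geq 3$ distinct vertices $v_1, \ldots, v_k$ in this order, then by the triangle inequality the cycle $(v_1, \ldots, v_k, v_1)$ weighs no more than the walk. We call this \emph{shortcutting}.
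\end{itemize}

The method is given in Algorithm \ref{alg}. Ties are broken arbitrarily.

\begin{algorithm}[htpb]
\begin{algorithmic}[1]
\State Compute a minimum spanning tree $T$ of $G$.
\State Examine the edges of $T$ from heaviest to lightest. Delete an edge if the current forest has fewer than $p$ trees and both trees created by the deletion have at least three vertices. Call the final forest $F$. It has $q \leq p$ trees, each with at least three vertices.
\State Root each tree of $F$ at a centroid. List its vertices in depth-first preorder, taking larger branches first.
\State In each list, put a mark after each of the positions $3, 7, 11, \ldots$ that is followed by at least three vertices. Choose any $p-q$ marks in total, and cut the lists there.
\State Close each of the $p$ resulting pieces into a cycle, and {\bf return} the set $H$ of these cycles.
\end{algorithmic}
\caption{Spanning tree algorithm for the H$p$MP with $p \leq \lceil n/5 \rceil$.}
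\label{alg}
\end{algorithm}

As an example, suppose that a tree of $F$ is a star with center $r$ and leaves $v_1, \ldots, v_5$. Its list may be cut into $(r, v_1, v_2)$ and $(v_3, v_4, v_5)$. The second piece is not connected in $F$, but its cycle is a shortcut of the walk $r, v_3, r, v_4, r, v_5, r$, whose edges the first piece does not need. Thus the pieces can share the root without sharing an edge. We will see that this is always so. First we bound the weight of the forest.

\begin{lemma}\label{lem}
The forest found in step 2 satisfies $c(F) \leq c(H^*)$.
\end{lemma}
\begin{proof}
Fix $t \geq 0$ and call an edge \emph{heavy} if its weight exceeds $t$. The weight of a subgraph is the integral over $t \geq 0$ of its number of heavy edges, so it suffices to show that $F$ has no more heavy edges than $H^*$. Removing all heavy edges from $T$ leaves $s$ components, which we call \emph{clusters}. Suppose that $b$ of them are \emph{large}, meaning that they have at least three vertices.

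Orient the cycles of $H^*$. A cluster with no outgoing arc contains a whole cycle and is therefore large, so there are at most $\min\{p,b\}$ such clusters. Each other cluster has an outgoing arc of its own. This arc is heavy, because the path of $T$ between its ends contains a heavy edge. Hence $H^*$ has at least $s - \min\{p,b\}$ heavy edges.

Now pause step 2 when exactly the heavy edges have been examined, and let $q'$ be the number of trees at that moment. If $q' < p$, no tree contains two large clusters, since a heavy edge on the path between them would have been deleted. Thus $q' \geq \min\{p,b\}$. Of the $s-1$ heavy edges of $T$, exactly $q'-1$ were deleted, so $F$ has $s - q' \leq s - \min\{p,b\}$ heavy edges.
\end{proof}

\begin{proposition}\label{pro}
If $p \leq \lceil n/5 \rceil$, then steps 3--5 produce a feasible solution $H$ with $c(H) \leq 2c(F)$.
\end{proposition}
\begin{proof}
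If the marks divide a list into $j$ parts, then there is no mark after position $4j-1$, so the list has at most $4j+1 \leq 5j$ vertices. Cutting at all marks would therefore turn the $q$ lists into at least $\lceil n/5 \rceil \geq p$ pieces. So there are at least $p-q$ marks. Every piece has at least three vertices by the placement of the marks, and $H$ is feasible.

Next, no cut divides a branch. Indeed, cuts are made only if $q<p$. In that case every branch has at most two vertices: a larger branch has at least three vertices outside it in its tree, as the root is a centroid, so step 2 would have deleted its edge to the root. The two-vertex branches then occupy positions $(2,3), (4,5), \ldots$ of their list, whereas cuts are made only after odd positions.

Each piece thus consists of whole branches of one tree, possibly preceded by the root. Its cycle is a shortcut of the closed depth-first walk from the root through these branches. Every branch belongs to one piece, so these walks together traverse each edge of $F$ exactly twice.
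\end{proof}

\begin{theorem}\label{thm}
For a complete graph with nonnegative metric weights and $1 \leq p \leq \lceil n/5 \rceil$, Algorithm \ref{alg} returns an H$p$MP solution $H$ with $c(H) \leq 2c(H^*)$ in $O(n^2)$ time. In particular, this holds for $1 \leq p \leq \lceil \frac{n-2\lceil n/5 \rceil}{3} \rceil$.
\end{theorem}
\begin{proof}
Proposition \ref{pro} and Lemma \ref{lem} give $c(H) \leq 2c(F) \leq 2c(H^*)$. Prim's algorithm finds $T$ in $O(n^2)$ time. One search of the forest, taking $O(n)$ time, decides whether an edge is to be deleted or whether a vertex is a centroid, and there are $O(n)$ such tests. Sorting, listing and cutting take $O(n \log n)$ time. The last claim follows from \eqref{eq:range}.
\end{proof}

Theorem \ref{thm} gives the ratio, running time and range of \cite{SoaPer22} by a different algorithm. Since the theorem there is worded in terms of its own algorithm, we also prove that wording. Nothing above depends on what follows.

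\subsection{The algorithm of Soares and Pereira}\label{sec:sp}

We show that this algorithm has ratio 3 and runs in $O(n^6)$ time for all $p \leq \lceil n/5 \rceil$. The weight and time estimates are those of \cite{SoaPer22}. The only change is that one use of the pigeonhole principle replaces the lemma and the proposition of that paper. The threshold $n/5$ already appears in \cite{BBLR21}, and we claim no novelty for this count.

The algorithm starts with a minimum weight 2-factor $K$, that is, a cheapest cover of $V$ by any number of disjoint cycles. Clearly $c(K) \leq c(H^*)$. If $K$ has $p$ cycles, it is returned.

If $K$ has more than $p$ cycles, let $T_p$ be a minimum spanning tree without its $p-1$ heaviest edges. This is a cheapest spanning forest with $p$ trees. As $H^*$ contains such a forest, $c(T_p) \leq c(H^*)$. While more than $p$ components remain, some edge of $T_p$ joins two of them, and two copies of it are added. The final weight is at most $c(K) + 2c(T_p) \leq 3c(H^*)$.

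If $K$ has fewer than $p$ cycles, its components are split. As long as there are at most $p-1 < n/5$ components, one of them has at least six vertices. It is a cycle or a path, and deleting edges divides it into a path on its first three vertices and a path on the others. Once there are $p$ components, all edges are doubled, for a weight of at most $2c(H^*)$.

Both constructions give $p$ Eulerian components with at least three vertices each, and shortcutting their Euler tours gives the solution. The running time is dominated by finding $K$. This reduces to a minimum weight perfect matching problem with $N = O(n^2)$ vertices and $M = O(n^2)$ edges, which can be solved in $O(N^2M) = O(n^6)$ time \cite{CooCunPul97}.

\section{Conclusion}\label{sec:conc}

We have shown that the metric H$p$MP with $p \leq \lceil n/5 \rceil$ can be approximated within a factor of 2 in $O(n^2)$ time, using only a minimum spanning tree. The pruned tree weighs no more than an optimal solution. When pruning stops short of $p$ trees, the remaining branches are so small that the missing cycles fit within the same doubling.

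Larger values of $p$ call for a further lower bound. As in the ten-vertex example of \cite{SoaPer22}, take $a \geq 2$ groups of five vertices, and give weight 0 to edges inside a group and weight 1 to all others. For $p = a+1 = n/5+1$, the forest $F$ has weight 0. Every solution has positive weight, however, because a group cannot contain two disjoint cycles. It would be interesting to know whether an equally short argument improves the ratio 51 of \cite{BBLR21} for $p > \lceil n/5 \rceil$. We have run no computational experiments, and a practical comparison with \cite{SoaPer22} is also left open.

\end{document}
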